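# Minimax $L_r$ rates for the varying coefficients in partially functional linear regression with bounded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the minimax rate, including logarithmic factors, for the $p$ varying coefficients of a varying coefficient partially functional linear model. The result covers every $L_r$ norm, $1\le r\le\infty$, and every common Hölder smoothness $q>0$. We assume bounded covariates with unknown law, an index density bounded above and below, an angle condition for identifiability, and errors of bounded conditional variance. The slope only has to lie in an $L_2$ ball, and no condition is placed on the spectrum of the covariance operator. The classical nonparametric rate is attainable if and only if $q\ge1/2$ or $r<2(p+1)/\{p(1-2q)\}$. Otherwise the minimax rate is slower and depends on $p$. One nonlinear spline estimator, tuned to the smoothness and the constants of the class, is rate optimal for all $r$. Under a local version of the angle condition, the classical rates are attainable for every $q>0$.

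**Keywords** Functional linear model · Minimax rate · Random design · Uniform convergence · Varying coefficient model

## 1 Introduction

Regression on a random curve is a central problem of functional data analysis. For the functional linear model, see Cardot et al. (2003), Hall and Horowitz (2007) and, for discretely observed curves, Yan and Yao (2026).

Several models add a nonparametric effect of scalar covariates. Zhou and Chen (2012) studied the semi-functional linear model. Peng et al. (2016) considered the varying coefficient partially functional linear model (VCPFLM) and fitted it by least squares on splines of dimension $K$. For smoothness $q>1$, their Theorem 1 gives the squared $L_2$ error $O_p(K/n+K^{-2q})$, and their Theorem 2 gives the uniform error $O_p(Kn^{-1/2}+K^{1/2-q})$. Both require the covariance operator to be uniformly bounded below on the spline spaces, which is impossible when $K\to\infty$ (Proposition 1 below). Feng and Xue (2016) and Sun and Liu (2022) treated the VCPFLM by principal components and B-splines. Guo et al. (2021) obtained minimax prediction rates for both parts of the semi-functional model, assuming polynomial eigenvalue decay and a curve centred given the scalar covariates. Wahl (2014) proved oracle $L_2$ rates for one component of a general regression function, under an angle condition and approximation conditions on the other component. Without a functional covariate, optimal uniform rates for spline regression were given by Belloni et al. (2015) and Chen and Christensen (2015).

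A rough nuisance function and an unknown design can together slow down estimation. This is known for scalar functionals (Robins et al. 2009; Aronow and Lopatto 2026) and for treatment effects (Gao and Han 2020; Kennedy et al. 2024; Hou and Li 2026).

We find the minimax rate for the varying coefficients of the VCPFLM for every common smoothness $q>0$ and every $L_r$ loss. Apart from standard conditions on the index and the errors, we need bounded covariates, a slope in an $L_2$ ball and an angle condition. For $q\ge1/2$ the rates of Stone (1982) hold in all norms. In particular, the best uniform rate $n^{-(q-1/2)/(2q+1)}$ offered by Peng et al. (2016) becomes $(\log n/n)^{q/(2q+1)}$. For $q<1/2$ the functional covariate does not affect the $L_2$ rate, but it costs a power of $n$ in $L_r$ for large $r$. To our knowledge, neither this regime nor the optimal uniform rate in this generality has been obtained before.

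Section 2 gives the model and the estimator, and Sect. 3 states the results. All proofs are in the Appendix.

## 2 Model and estimation

Let $X$ be a random element of $L_2=L_2[0,1]$, let $U\in[0,1]$ and let $Z\in\mathbb R^p$. We observe $n$ independent copies of $(X,U,Z,Y)$, where

$$Y=\langle X,a_0\rangle+a_1(U)Z_1+\cdots+a_p(U)Z_p+\varepsilon. \tag{1}$$

Write $a=(a_1,\dots,a_p)^T$. Function norms are denoted by $\|\cdot\|_r$, vector norms by $|\cdot|_r$, and $|\cdot|=|\cdot|_2$. The Hölder ball $C^q(M)$ consists of the functions whose derivatives of orders $0,\dots,d=\lceil q\rceil-1$ are bounded by $M$ and whose $d$th derivative is $(q-d)$-Hölder with constant $M$.

Suppose $a_j\in C^{q_j}(M)$ for $j=1,\dots,p$. Fix one such $j$, and put

$$q=q_j,\qquad s=\min(q_1,\dots,q_p,1/2),\qquad\lambda=\log n .$$

Let $\mathbf Xb=(\langle X_i,b\rangle)_{i\le n}$ and $[x]_c=\max\{-c,\min(x,c)\}$.

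Let $V_l$ be the piecewise polynomials of degree $\lceil q\rceil-1$ on $2^l$ equal intervals. We use the orthonormal basis $\{\psi_{lk}\}$ of Alpert (1993). Level $0$ spans $V_0$. Level $l\ge1$ spans $V_l\ominus V_{l-1}$ and consists of $\lceil q\rceil$ fixed functions rescaled to each of $2^{l-1}$ intervals. With $\theta_{lk}=\langle a_j,\psi_{lk}\rangle$, Taylor's formula and the disjointness of these intervals give

$$|\theta_{lk}|\le A_l:=C_12^{-l(q+1/2)},\qquad\Big\|\sum_kx_k\psi_{lk}\Big\|_r\le C2^{l(1/2-1/r)}|x|_r, \tag{2}$$

where $C_1=C_1(q,M)$. Choose $l_n$ with $2^{l_n}\asymp n^{1/(2q+1)}$. The estimator has three steps.

*Step 1.* For $J\ge n$, divide $[0,1]$ into $J$ equal cells. Call a cell *full* if it contains exactly $p+1$ of the $U_i$. Let $Q_J$ be the orthogonal projection of $\mathbb R^n$ that takes least squares residuals on the $Z_i$ within each full cell and sets all other coordinates to zero. Define

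$$G_J=\mathbf X^*Q_J\mathbf X,\qquad N_J=n(n/J)^p,\qquad t_J=(\lambda/N_J)^{1/2}.$$

We use all $J$ in $\mathcal J=\{n,2n,4n,\dots,\bar J\}$, where $\bar J$ is the first of these numbers with $J^{-s}\le t_J$.

*Step 2.* For $y\in\mathbb R^n$, regress $y_i$ on $Z_i$ separately in each of $J_0=\lceil n/\lambda^2\rceil$ equal cells, taking the solution of least norm. Let $Hy$ be the step function formed by the $j$th coefficients. Define weights $w=w^J_{lk}\in\mathbb R^n$ by

$$w^Ty=\big\langle H\{y-\mathbf X(G_J+\lambda)^{-1}\mathbf X^*Q_Jy\},\psi_{lk}\big\rangle. \tag{3}$$

Thus a ridge fit of the functional part is removed before the local regression. For $x\ge1$ put

$$T^J_{lk}(x)=\sum_{i=1}^n[w_iY_i]_{(xN_J)^{-1/2}} .$$

*Step 3.* Start from $T^n_{lk}(1)$. For $J=n,2n,\dots,\bar J$ in turn, move the current value to the nearest point of

$$I^J_{lk}=[T^J_{lk}(\lambda)-C_2t_J,\;T^J_{lk}(\lambda)+C_2t_J].$$

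Here $C_2$ is a sufficiently large constant depending only on $M,p,q_1,\dots,q_p$. Call the result $\theta^\circ_{lk}$, and set

$$\widehat a_j=\sum_{l\le l_n}\sum_k[\theta^\circ_{lk}]_{A_l}\,\psi_{lk}. \tag{4}$$

Several ingredients are borrowed. Step 1 extends differencing (Yatchew 1997) and the selection of close pairs (Gao and Han 2020). Projecting an undersmoothed fit follows Wahl (2014). The truncation is in the spirit of Catoni (2012), and Step 3 is a variant of the method of Lepski (1990). It is used here to choose the cell width for the slope fit separately for each spline coefficient.

## 3 Asymptotic properties

We write $c_n\lesssim d_n$ if $c_n/d_n$ is bounded, and $c_n\asymp d_n$ if also $d_n\lesssim c_n$. Let $\Gamma=E(X\otimes X)$. For a constant $M\ge1$, we assume the following.

(B1) $U$ has a density with values in $[M^{-1},M]$.

(B2) $\|X\|_2\le M$ and $|Z|\le M$ almost surely.

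(B3) $E\{\langle X,b\rangle+g(U)^TZ\}^2\ge M^{-1}\int_0^1|g|^2$ for all $b\in L_2$ and $g\in L_2^p$.

(B4) $E(\varepsilon\mid X,U,Z)=0$ and $E(\varepsilon^2\mid X,U,Z)\le M^2$.

(B5) $\|a_0\|_2\le M$, and $a_j\in C^{q_j}(M)$ with $q_j>0$ for $j=1,\dots,p$.

We also consider a local version of (B3).

(B3′) For almost every $u$, $E[\{\langle X,b\rangle+v^TZ\}^2\mid U=u]\ge M^{-1}|v|^2$ for all $b\in L_2$ and $v\in\mathbb R^p$.

**Remark 1** Assumption (B3) is an angle condition of the kind used by Wahl (2014). Assumption (A5) of Peng et al. (2016) bounds the eigenvalues of the second moment matrix of $(1,Z^T)^T$ given $(X,U)$. It implies (B3′), which with (B1) implies (B3), after enlarging $M$. Unlike (A5), both conditions allow an intercept $Z_1\equiv1$.

Boundedness of $Z$ is stronger than the moment condition of that paper. Under (A5) it can be replaced by $E(|Z|^{m_0}\mid X,U)\le C$ for some $m_0>2$. Indeed, multiplying $(X,Z,Y)$ by $1\{|Z|\le T\}$, with $T$ large and fixed, then preserves (1), (B3′) and (B4).

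Let $\mathcal P$ be the set of models satisfying (B1)–(B5), and define

$$R_n(j,r)=\inf_{\tilde a_j}\sup_{\mathcal P}E\|\tilde a_j-a_j\|_r,$$

where the infimum is over all estimators. Put

$$\rho_n(q,r)=\begin{cases}n^{-q/(2q+1)},&r<\infty,\\(\log n/n)^{q/(2q+1)},&r=\infty,\end{cases}\qquad\delta_n(s,m)=\Big(\frac{\log n}{n^{m+1}}\Big)^{s/(2s+m)}.$$

In the theorems, $M\ge M_0$ for a constant $M_0$ depending only on $p$. This is needed only for the lower bounds.

**Theorem 1** *Suppose that* (B1)–(B5) *hold with $q_1=\dots=q_p=q>0$. Then, for $j=1,\dots,p$ and $1\le r\le\infty$,*

$$R_n(j,r)\asymp\sup_{\mathcal P}E\|\widehat a_j-a_j\|_r\asymp\rho_n(q,r)+\delta_n(q,p)^{\frac{2q+2/r}{2q+1}}. \tag{5}$$

*The lower bound already holds with uniform $U$ and $N(0,1)$ errors independent of the covariates.*

**Theorem 2** *Suppose that* (B1)–(B5) *hold with arbitrary $q_1,\dots,q_p>0$.*

(i) *If all $q_j\ge1/2$, then $R_n(j,r)\asymp\rho_n(q_j,r)$ for $j=1,\dots,p$ and $1\le r\le\infty$, and $\widehat a_j$ attains this rate.*

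(ii) *If $s=\min_jq_j<1/2$, then $R_n(j,\infty)\gtrsim\delta_n(s,1)^{2q_j/(2q_j+1)}$ for every $j=1,\dots,p$. This exceeds $\rho_n(q_j,\infty)$ by a power of $n$.*

**Theorem 3** *Let $q_1=\dots=q_p=q>0$, and replace* (B3) *by* (B3′) *in the definition of $\mathcal P$. Then $R_n(j,r)\asymp\rho_n(q,r)$ for $j=1,\dots,p$ and $1\le r\le\infty$.*

**Remark 2** The rate (5) is of order $\rho_n(q,r)$ if and only if

$$q\ge\tfrac12\qquad\text{or}\qquad r<r_c:=\frac{2(p+1)}{p(1-2q)}.$$

For $q=2$ the uniform rate has exponent $2/5$, compared with $3/10$ in Peng et al. (2016). For $q=1/4$ the $L_2$ exponent is $1/6$ for every $p$, whereas the uniform exponent is $1/9$ for $p=1$ and $1/10$ for $p=2$. Theorem 2 shows that one rough coefficient slows the uniform rate of all the others, however smooth they are. The slower rates are worst-case statements over $\mathcal P$, and the least favourable designs depend on $n$.

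Theorem 1 of Peng et al. (2016) also covers $a_0$. The following complement, proved by standard arguments, shows what remains of that part. Let $\mathcal S_K$ be the spline space of dimension $K\le n$ with equispaced knots and fixed degree at least $q$. Put

$$\nu_K=\min\{\langle\Gamma b,b\rangle:b\in\mathcal S_K,\ \|b\|_2=1\},$$

and let $\widehat a_0$ minimize $|Q_n(\mathbf Y-\mathbf Xb)|^2+\lambda\|b\|_2^2$ over $\mathcal S_K$, where $\mathbf Y=(Y_i)_{i\le n}$.

**Proposition 1** *Let $\|X\|_2\le M$ almost surely.*

(i) *We have $\nu_K\le M^2/K$.*

(ii) *For every such design with independent $N(0,1)$ errors, even if $a$ is known,*
$$\inf_{\tilde a_0}\sup_{a_0\in C^q(M)}E\|\tilde a_0-a_0\|_2^2\gtrsim n^{-q/(q+1)}.$$

(iii) *Suppose that* (B1)–(B5) *hold with all $q_j=q$ and that $a_0\in C^q(M)$. Then*
$$\langle\Gamma(\widehat a_0-a_0),\widehat a_0-a_0\rangle+\nu_K\|\widehat a_0-a_0\|_2^2=O_p\Big(\frac{K+\log n}{n}+K^{-2q}\Big).$$

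**Remark 3** Assumption (A4) of Peng et al. (2016) requires bounded $X$ and $\inf_K\nu_K>0$, which contradicts (i). By (ii) and (iii), the squared rate $n^{-2q/(2q+1)}$ for the slope holds in the prediction seminorm, but cannot hold as a uniform $L_2$ risk bound.

## Appendix: Proofs of Theorems

Throughout, $n$ is large, and $C,c$ are positive constants depending only on $M,p,q_1,\dots,q_p$ and $r$. Let $\mathcal D$ be the $\sigma$-field generated by the covariates, and put

$$h=(a(U_i)^TZ_i)_{i\le n},\qquad\bar\theta_{lk}=\langle Hh,\psi_{lk}\rangle,\qquad B_J=\max(J^{-s},t_J).$$

The assumptions give $|a(u)-a(u')|\le C|u-u'|^s$ and $E(Y_i^2\mid\mathcal D)\le C$. Lemmas 1–4 concern the upper bounds, and Lemmas 5 and 6 the lower bounds.

**Lemma 1** *Let $W_i$ be finitely many independent nonnegative random operators on a separable Hilbert space, and let $\Sigma=\sum_iEW_i$. If $\operatorname{tr}W_i\le C_0$ and $\operatorname{tr}\Sigma\le C_0n$, then with probability at least $1-Cn^{-4}$,*

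$$\tfrac12\Sigma-C\lambda\preceq\sum_iW_i\preceq\tfrac32\Sigma+C\lambda,$$

*where $C$ depends only on $C_0$.*

*Proof* We use Theorem 7.7.1 of Tropp (2015). It concerns independent centred symmetric matrices $S_i$ with $\|S_i\|\le L$ and $\sum ES_i^2\preceq V$. With $v=\|V\|$ and $t\ge\sqrt v+L/3$, the largest eigenvalue of $\sum S_i$ exceeds $t$ with probability at most

$$4v^{-1}\operatorname{tr}(V)\exp\{-t^2/(2v+2Lt/3)\}.$$

Suppose first that the dimension is finite. Let $\kappa=C'\lambda$, $L=C_0/\kappa$ and

$$S_i=\pm(\Sigma+\kappa)^{-1/2}(W_i-EW_i)(\Sigma+\kappa)^{-1/2}.$$

We may take $V=L\{\Sigma(\Sigma+\kappa)^{-1}+ee^T\}$ for any unit vector $e$. Then $L\le v\le2L$ and $\operatorname{tr}(V)/v\le1+C_0n$. Taking $t=1/2$ and $C'$ large proves the claim, with constants free of the dimension.

In general, apply this to the compressions onto increasing finite-dimensional subspaces with dense union. The resulting events decrease, and on their intersection the inequalities extend by continuity. □

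**Lemma 2** *Under* (B1)–(B5) *there is an event $\mathcal E\in\mathcal D$ with $P(\mathcal E)\ge1-C/n$ on which, for all $y\in\mathbb R^n$ and $J\in\mathcal J$,*

$$\|Hy\|_2\le Cn^{-1/2}|y|,\qquad\|Hh-a_j\|_\infty\le CJ_0^{-s}, \tag{6}$$

$$N_J(\Gamma+n^{-1}\mathbf X^*\mathbf X)\preceq C(G_J+\lambda),\qquad|Q_Jh|^2\le C(N_J+\lambda)J^{-2s}. \tag{7}$$

*Proof* For an interval $I$, let $P_I=P(U\in I)$ and let $E_I$ denote expectation given $U\in I$. Taking $b=0$ and $g=v1_I$ in (B3) gives $E_IZZ^T\succeq M^{-2}$.

Apply Lemma 1 to $1_I(U_i)$ and to $Z_iZ_i^T1_I(U_i)$ for each of the $J_0$ cells of Step 2. Since $n/J_0\asymp\lambda^2$, with probability at least $1-C/n$ every such cell has at most $Cn/J_0$ points and a Gram matrix at least $cn/J_0$. Its fitted coefficient vector then has squared norm at most $C(J_0/n)\sum_{U_i\in I}y_i^2$. This gives the first part of (6). For the second, take $u\in I$ and apply the same bound to $y_i=\{a(U_i)-a(u)\}^TZ_i$.

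Now let $I$ be one of the $J$ cells of Step 1, and let $F=\langle X,b\rangle$. Draw $p+1$ independent observations given $U\in I$. Let $\mathbf Z$ be their $(p+1)\times p$ covariate matrix, $\mathbf F$ their values of $F$, and $\mathrm{RSS}$ the residual sum of squares of $\mathbf F$ on $\mathbf Z$. Then

$$\det(\mathbf Z,\mathbf F)^2=\det(\mathbf Z^T\mathbf Z)\,\mathrm{RSS}\le C\,\mathrm{RSS}.$$

Expanding the determinant and then taking a Schur complement gives the classical identity

$$E\det(\mathbf Z,\mathbf F)^2=(p+1)!\,\det(E_IZZ^T)\min_vE_I(F-v^TZ)^2.$$

Hence

$$E\,\mathrm{RSS}\ge c\min_vE_I(F-v^TZ)^2. \tag{8}$$

Temporarily let the sample size be Poisson with mean $n$. The cells are then independent. Since $nP_I\le M$, the cell $I$ is full with probability

$$e^{-nP_I}(nP_I)^{p+1}/(p+1)!\asymp N_JP_I.$$

The operator $G_J$ is a sum over cells of independent nonnegative operators of trace at most $(p+1)M^2$, and $\operatorname{tr}EG_J\le nM^2$. By (8),

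$$\langle EG_Jb,b\rangle\ge cN_J\inf_gE\{F+g(U)^TZ\}^2\ge cN_J\langle\Gamma b,b\rangle.$$

The last step follows from (B3) and $EF^2\le2E\{F+g(U)^TZ\}^2+2M^3\int|g|^2$.

By Lemma 1, outside an event of probability $Cn^{-4}$ we have $N_J\Gamma\preceq C(G_J+\lambda)$, and there are at most $C(N_J+\lambda)$ full cells. Conditioning on the sample size being $n$ multiplies the exceptional probability by at most $e\sqrt n$. We may therefore take a union bound over the at most $C\lambda$ values of $J$.

Lemma 1 also gives $\mathbf X^*\mathbf X\preceq\frac32n\Gamma+C\lambda$. As $N_J\le n$, the first part of (7) follows. The second holds because each full cell contributes at most $CJ^{-2s}$ to $|Q_Jh|^2$. □

**Lemma 3** *Under* (B1)–(B5) *there are $\mathcal D$-measurable numbers $\beta^J_{lk}$ and constants $C_3,C_4$, not depending on $r$, such that the following hold on $\mathcal E$.*

(i) *For every $J\in\mathcal J$, $\sum_{l,k}(\beta^J_{lk})^2\le C_3^2B_J^2$.*

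(ii) *With conditional probability at least $1-C/n$, $|T^J_{lk}(\lambda)-\bar\theta_{lk}-\beta^J_{lk}|\le C_4t_J$ for all $J\in\mathcal J$, $l\le l_n$ and $k$.*

(iii) *For $r<\infty$, the variables $\xi_{lk}=T^n_{lk}(1)-\bar\theta_{lk}-\beta^n_{lk}$ satisfy $E(|\xi_{lk}|^r\mid\mathcal D)\le Cn^{-r/2}$.*

*Proof* By (6) and (7),

$$\|H\mathbf X(G_J+\lambda)^{-1/2}\|\le CN_J^{-1/2}.$$

Also $\|(G_J+\lambda)^{-1/2}\mathbf X^*Q_J\|\le1$. Thus the weights in (3) satisfy $|w|\le CN_J^{-1/2}$.

Since $E(\mathbf Y\mid\mathcal D)=\mathbf Xa_0+h$, we have $w^TE(\mathbf Y\mid\mathcal D)=\bar\theta_{lk}+\beta^J_{lk}$, where

$$\beta^J_{lk}=\big\langle H\mathbf X(G_J+\lambda)^{-1}(\lambda a_0-\mathbf X^*Q_Jh),\psi_{lk}\big\rangle.$$

The function in this inner product has $L_2$ norm at most $CN_J^{-1/2}(M\sqrt\lambda+|Q_Jh|)\le CB_J$. Bessel's inequality gives (i).

Next, $\sum_iw_i^2E(Y_i^2\mid\mathcal D)\le C/N_J$ and $|z-[z]_c|\le z^2/c$. Truncation therefore changes the conditional mean by at most $C(x/N_J)^{1/2}$. Bernstein's inequality yields, for $y>0$,

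$$P\Big\{|T^J_{lk}(x)-\bar\theta_{lk}-\beta^J_{lk}|>CN_J^{-1/2}\big(\sqrt x+\sqrt y+y/\sqrt x\big)\,\Big|\,\mathcal D\Big\}\le2e^{-y}.$$

For (ii), take $x=\lambda$ and $y=3\lambda$, and sum over at most $Cn\lambda$ indices. For (iii), take $x=1$ and $J=n$, and integrate the tail. □

**Lemma 4** *Suppose that* (B1)–(B5) *hold, $s>q/(2q+1)$ and $C_2\ge C_3+C_4$. Put $\omega=2q/(2q+1)$. Then*

$$E\|\widehat a_j-a_j\|_\infty\le Ct_{\bar J}^{\,\omega}, \tag{9}$$

$$E\|\widehat a_j-a_j\|_r\le Cn^{-\omega/2}+C\sum_{J\in\mathcal J}B_J^{2/r}t_J^{\,\omega(1-2/r)},\qquad2<r<\infty. \tag{10}$$

*Proof* By (2) and (4), $\|\widehat a_j-a_j\|_\infty\le C$ always. At a cost of $C/n$, we may thus work on the intersection of $\mathcal E$ with the event of Lemma 3(ii).

Fix $(l,k)$ and drop these subscripts. Call $J$ *bad* if $|\beta^J|>C_3t_J$. If $J$ is not bad, then $\bar\theta\in I^J$. In that case projection on $I^J$ does not increase the distance to $\bar\theta$, and it leaves a distance of at most $2C_2t_J$. Since $B_{\bar J}=t_{\bar J}$, Lemma 3(i) shows that $\bar J$ is not bad. Hence

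$$|\theta^\circ-\bar\theta|\le2C_2t_{\bar J}. \tag{11}$$

If no $J$ is bad, then $|\theta^\circ-\bar\theta|\le|\xi|+|\beta^n|$ and $|\beta^n|\le C_3t_n$. Otherwise, let $J$ be the largest bad value. Then

$$|\theta^\circ-\bar\theta|\le2C_2t_{2J}=2^{1+p/2}C_2t_J\le C\min(|\beta^J|,t_J).$$

In both cases,

$$|\theta^\circ-\bar\theta|\le|\xi|+C\sum_{J\in\mathcal J}\min(|\beta^J|,t_J). \tag{12}$$

As $|\theta|\le A_l$, we also have

$$\big|[\theta^\circ]_{A_l}-\theta\big|\le|\bar\theta-\theta|+\min(2A_l,|\theta^\circ-\bar\theta|). \tag{13}$$

We now sum over levels using (2). The levels $l>l_n$ contribute at most $Cn^{-\omega/2}$. By (6), $|\bar\theta_{lk}-\theta_{lk}|\le C2^{-l/2}J_0^{-s}$. These terms contribute at most $C\lambda J_0^{-s}$, which is $o(n^{-\omega/2})$ because $s>\omega/2$.

For $t>0$ and fixed $\kappa>0$, summing two geometric series gives

$$\sum_l\{2^{l/2}\min(t,A_l)\}^\kappa\lesssim t^{\omega\kappa}. \tag{14}$$

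Since $t_{\bar J}\ge n^{-1/2}$, (9) follows from (11), (13) and (14).

For $2<r<\infty$, use (12) in (13). By Lemma 3(iii), the $\xi_{lk}$ contribute at most $C\sum_{l\le l_n}2^{l/2}n^{-1/2}\le Cn^{-\omega/2}$ in expectation. By Lemma 3(i), the contribution of each $J$ is at most

$$C\sum_l2^{l(1/2-1/r)}\Big\{\sum_k\min(|\beta^J_{lk}|,t_J,A_l)^r\Big\}^{1/r}\le CB_J^{2/r}\sum_l\{2^{l/2}\min(t_J,A_l)\}^{1-2/r}.$$

Now (14) gives (10). □

The lower bound randomizes the design together with the regression function, as in Robins et al. (2009). Local moment matching with a random design is also used by Aronow and Lopatto (2026). Our priors hide a common shift of $m+1$ means from any $m$ observations. Define

$$\Pi=\Big\{\pi\in\mathbb R^{m+1}:\sum_{i=0}^m\pi_i=1,\ \pi_i\ge\frac1{2m+2}\Big\},\qquad\mathcal G=\Big\{\gamma\in[-1,1]^{m+1}:\sum_{i=0}^m\gamma_i=0\Big\}.$$

**Lemma 5** *For integers $m,D\ge1$ there are $\tau\in(0,1]$ and probability measures $\mu_t$, $|t|\le\tau$, on $\Pi\times\mathcal G$ with a common $\pi$-marginal such that*

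$$\int\pi^\eta(\gamma+t\mathbf 1)^\alpha\,d\mu_t$$

*does not depend on $t$, for all multi-indices with $|\eta|_1=m$, $|\alpha|_1\le D$ and $\operatorname{supp}\alpha\subset\operatorname{supp}\eta$.*

*Proof* Let $\mu_0$ be the product of the uniform laws. Let $\Phi_t$ be the vector of the listed integrands with $\alpha\ne0$, and put $\Psi=\Phi_0-E_{\mu_0}(\Phi_0\mid\pi)$.

We claim that the coordinates of $\Psi$ are linearly independent. If $x^T\Psi=0$, then $x^T\Phi_0$ does not depend on $\gamma$. It vanishes at $\gamma=0$, so it vanishes on $\Pi\times\mathcal G$. Write $x^T\Phi_0=\sum_\eta\pi^\eta P_\eta(\gamma)$. This is homogeneous in $\pi$, and the cone over $\Pi$ has interior points, so each $P_\eta$ vanishes on $\mathcal G$. But $P_\eta$ involves at most $m$ coordinates of $\gamma$, and the projection of $\mathcal G$ on any $m$ coordinates has interior points. Thus $x=0$.

It follows that the matrix $\Omega_t=\int\Phi_t\Psi^Td\mu_0$ is invertible at $t=0$, and hence for small $t$. Put

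$$x_t=\Omega_t^{-1}\int(\Phi_0-\Phi_t)\,d\mu_0,\qquad d\mu_t=(1+\Psi^Tx_t)\,d\mu_0.$$

Since $x_t\to0$ as $t\to0$, this density is positive for small $t$. Since $E_{\mu_0}(\Psi\mid\pi)=0$, the $\pi$-marginal is unchanged, which also settles the case $\alpha=0$. Finally, $\int\Phi_t\,d\mu_t=\int\Phi_0\,d\mu_0$ by construction. □

**Lemma 6** *Suppose that $M\ge M_0$, $s<1/2$, and at least $m\ge1$ of $q_1,\dots,q_p$ equal $s$. Then, for $j=1,\dots,p$ and $1\le r\le\infty$,*

$$R_n(j,r)\gtrsim\delta_n(s,m)^{(2q_j+2/r)/(2q_j+1)}.$$

*Proof* Relabel so that $q_1=\dots=q_m=s$, and write $q=q_j$. We place a bump in $a_j$ on the left half of $[0,1]$ and cancel it exactly by the functional part. The slope that does this can be detected only on the right half, where Lemma 5 hides it.

Choose powers of two

$$J\asymp(n^{m+1}/\lambda)^{1/(2s+m)},\qquad K\asymp J^{2s/(2q+1)}.$$

Then $J\ge\max(n,K)$, $\log K\asymp\lambda$ and $J^{-s}\asymp\delta_n(s,m)$. Let $\Delta=c_0J^{-s}$ with $c_0$ small, so that $\Delta\sqrt K\asymp c_0K^{-q}$. Apply Lemma 5 with $D$ so large that $s(2D+2)>1$.

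*The designs.* Fix a smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi\not\equiv0$. Let $\phi_1,\dots,\phi_K$ be its copies, of unchanged height, on $K$ equal cells of $[0,1/2]$. Let $\varphi_1,\dots,\varphi_J$ be its copies on $J$ equal cells of $(1/2,1]$. Let $(\sigma_{dk})$ be a $J\times K$ matrix of signs with orthogonal columns, taken from a Hadamard matrix. Let $e_1,\dots,e_K$ be orthonormal in $L_2$. Finally, let $z_1,\dots,z_m$ be the standard basis of $\mathbb R^m$ and $z_0=-\sum_{i\ge1}z_i$.

Take $U$ uniform, and $\varepsilon\sim N(0,1)$ independent of the covariates. Given $\pi_1,\dots,\pi_J\in\Pi$, define the design as follows.

- If $U\le1/2$, the coordinates of $Z$ are independent symmetric signs, and $X=Z_j\sum_k\phi_k(U)e_k$.
- If $U$ is in the $d$th right cell, then $(Z_1,\dots,Z_m)^T=z_i$ with probability $\pi_{di}$. We call $i$ the *type* of the observation. The other coordinates of $Z$ are independent symmetric signs, and $X=K^{-1/2}\varphi_d(U)\sum_k\sigma_{dk}e_k$.

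Then $\|X\|_2\le1$ and $|Z|\le\sqrt p$. To check (B3), put $S=\|\varphi\|_2^2(2K)^{-1}\sum_k\langle b,e_k\rangle^2$. By orthogonality of the columns, each half contributes exactly $S$ to $E\langle X,b\rangle^2$.

The $z_i$ are affinely independent. Hence $E\{(t+v^TZ)^2\mid U\}\ge c_p(t^2+|v|^2)$ on the right half, with $c_p>0$ depending only on $p$. That half therefore contributes at least $c_p(S+\int_{1/2}^1|g|^2)$ to the expectation in (B3). If $S'$ is the contribution of the left half, then $\int_0^{1/2}|g|^2\le2S'+2S$. So (B3) holds for $M\ge M_0(p)$.

*The hypotheses.* For $k=1,\dots,K$, draw $(\pi_d,\gamma_d)\sim\mu_{\tau\sigma_{dk}}$ independently over $d$, and set

$$a_0=\tau\Delta\sqrt K\,e_k,\qquad a_i=-1\{i=j\}\,\tau\Delta\sqrt K\,\phi_k+1\{i\le m\}\,\Delta\sum_d\gamma_{di}\varphi_d\quad(1\le i\le p).$$

Since $\Delta J^s=c_0$ and $\Delta K^{q+1/2}\asymp c_0$, (B5) holds for small $c_0$. The regression function vanishes on the left half. For type $i$ in right cell $d$ it equals

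$$\Delta\varphi_d(U)(\gamma_{di}+\tau\sigma_{dk}).$$

This includes $i=0$, because the coordinates of $\gamma_d$ sum to zero.

Let $P_k$ be the resulting mixture law of the sample. Define $P_0$ in the same way with $\tau$ replaced by zero.

*The divergences.* Condition on $U_1,\dots,U_n$. The observations on the left half, and the independent signs on the right half, have the same law under all hypotheses. The right cells are independent. Consider one of them, containing $\nu$ points, and let $t\in\{0,\pm\tau\}$ be its shift.

If $\nu>m$, couple $\mu_t$ and $\mu_0$ so that they have the same $\pi$. The Gaussian means then differ by at most $3\Delta$. By joint convexity, the Kullback–Leibler divergence of the cell is at most $9\nu\Delta^2/2$.

If $1\le\nu\le m$, let $u_1,\dots,u_\nu$ be the points of the cell. With respect to counting measure times the standard normal law, the types $i_1,\dots,i_\nu$ and responses $y\in\mathbb R^\nu$ have density

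$$L_t=\int\pi_{i_1}\cdots\pi_{i_\nu}\exp(\Delta y^Tf-\Delta^2|f|^2/2)\,d\mu_t,\qquad f_l=\varphi_d(u_l)(\gamma_{i_l}+t).$$

Multiply the integrand by $(\sum_i\pi_i)^{m-\nu}=1$ and expand in $\Delta$. By Lemma 5, the terms of order at most $D$ do not depend on $t$. Taylor's formula gives $|L_t-L_0|\le C\Delta^{D+1}e^{C|y|}$, while $L_0\ge ce^{-C|y|}$. The chi-square divergence, and hence the Kullback–Leibler divergence, is therefore at most $C\Delta^{2D+2}$.

At most $n$ cells are occupied, and

$$E[\nu1\{\nu>m\}]\le E[\nu(\nu-1)\cdots(\nu-m)]\le(n/J)^{m+1}.$$

Consequently

$$\mathrm{KL}(P_k,P_0)\le\tfrac92\Delta^2n^{m+1}J^{-m}+Cn\Delta^{2D+2}\le Cc_0^2\lambda+o(1).$$

For small $c_0$ this is at most $\frac14\log K$. By Fano's inequality, every rule for identifying $k$ has average error probability at least $3/4-\log2/\log K\ge1/2$.

Under each hypothesis the restriction of $a_j$ to $[0,1/2]$ is nonrandom, and these restrictions are separated by $cK^{-q-1/r}$ in $L_r$. Assigning to an estimator the nearest of them shows that $R_n(j,r)\gtrsim K^{-q-1/r}$, which is the claim. □

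**Proof of Theorem 1** Take $X=0$, $U$ uniform, $Z$ a vector of independent symmetric signs, standard normal errors, and all coefficients other than $a_j$ equal to zero. The problem is then Gaussian regression of $Z_jY$ on $U$, whose minimax $L_r$ risk over $C^q(M)$ is at least $c\rho_n(q,r)$ (Stone 1982). Thus, for any smoothness indices,

$$R_n(j,r)\gtrsim\rho_n(q_j,r). \tag{15}$$

Suppose first that $s=1/2$. Then $\mathcal J=\{n\}$ and $B_n=t_n=(\lambda/n)^{1/2}$. Lemma 4 gives, for $2<r\le\infty$,

$$E\|\widehat a_j-a_j\|_r\lesssim n^{-q/(2q+1)}+(\lambda/n)^{(q+1/r)/(2q+1)}\lesssim\rho_n(q,r). \tag{16}$$

The bound $\rho_n(q,r)$ extends to $r\le2$ by monotonicity of the norms. For $q\ge1/2$ we have $\delta_n(q,p)\le\delta_n(1/2,p)\le(\lambda/n)^{1/2}$, so the second term of (5) is $O(\rho_n(q,r))$. This proves (5) for $q\ge1/2$.

Now let $s=q<1/2$. The lower bound follows from (15) and Lemma 6 with $m=p$. For the upper bound, the definition of $\bar J$ gives

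$$t_{\bar J}\asymp\bar J^{-q}\asymp\delta_n(q,p),\qquad B_J\asymp J^{-q}\quad(J\in\mathcal J).$$

Thus (9) settles the case $r=\infty$.

Since $t_J$ is proportional to $J^{p/2}$, the summands in (10) are, up to constants, proportional to $J$ raised to the power

$$-\frac{2q}{r}+\frac{pq}{2q+1}\Big(1-\frac2r\Big).$$

This power is positive when $r>r_0:=2+(4q+2)/p$. For such $r$ the sum is of the order of its last term, which is $\delta_n(q,p)^{(2q+2/r)/(2q+1)}$. This proves (5) for $r>r_0$.

Finally, $r_0<r_c$, because $(p+1+2q)(1-2q)<p+1$. For $r\le r_0$, choose $r'\in(r_0,r_c)$. The bound just proved for $r'$ is $O(n^{-q/(2q+1)})$, and $\|\cdot\|_r\le\|\cdot\|_{r'}$. □

**Proof of Theorem 2** The derivation of (16) used only $s=1/2$, so (15) and (16) give (i). Part (ii) is Lemma 6 with $m=1$ and $r=\infty$. The loss is a power of $n$ because $2s/(2s+1)<1/2$. □

**Proof of Theorem 3** The design used for (15) satisfies (B3′), which gives the lower bound. For $q\ge1/2$ the upper bound follows from Theorem 1, since (B3) holds with $M^2$ in place of $M$. For $q<1/2$ we use local balancing weights and compare them with a Riesz representer, as in Hirshberg and Wager (2021).

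Split the sample into an odd number $m$ of groups of size $n'=\lfloor n/m\rfloor$. Divide $[0,1]$ into $K=\lceil n'^{1/(2q+1)}\rceil$ equal cells. Fix a group and a cell $I$ with midpoint $u$, and let $\mathbf e_j$ be the $j$th coordinate vector of $\mathbb R^p$. Among weights with $w_i=0$ for $U_i\notin I$, let $w$ minimize

$$\Lambda(w)=|w|^2+\Big\|\sum_iw_iX_i\Big\|_2^2+\Big|\sum_iw_iZ_i-\mathbf e_j\Big|^2.$$

By (B1) and (B3′), the map $\{\langle X,b\rangle+v^TZ\}1_I(U)\mapsto v_j$ is a well-defined linear functional on a subspace of $L_2(P)$, with squared norm at most $M^2K$. Its representer $\zeta$ vanishes for $U\notin I$ and satisfies

$$E\zeta X=0,\qquad E\zeta Z=\mathbf e_j,\qquad E\zeta^2\le M^2K.$$

Comparing $w$ with the weights $\zeta_i/n'$ gives $E\Lambda(w)\le CK/n'$. The cell contains at most $Mn'/K$ points on average, so the Cauchy–Schwarz inequality gives $E|w|_1\le C$. Now

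$$\sum_iw_iY_i-a_j(u)=\Big\langle\sum_iw_iX_i,a_0\Big\rangle+\Big(\sum_iw_iZ_i-\mathbf e_j\Big)^Ta(u)+\sum_iw_iZ_i^T\{a(U_i)-a(u)\}+\sum_iw_i\varepsilon_i.$$

The expected absolute value is at most $C\{(K/n')^{1/2}+K^{-q}\}\le C'K^{-q}$.

Estimate $a_j$ on $I$ by the median of the $m$ group estimates. By Markov's inequality and independence, for $y\ge1$ its error at $u$ exceeds $yC'K^{-q}$ with probability at most $(4/y)^{m/2}$. The oscillation of $a_j$ on $I$ is at most $MK^{-q}$.

For $r<\infty$, fix $m>2r$ and integrate the tail. For $r=\infty$, take $m\asymp\lambda$ with $m\ge2\lambda$, so that a union bound over the cells gives the tail $(4e/y)^{m/2}$. In both cases the risk is $O(K^{-q})=O(\rho_n(q,r))$. □

**Proof of Proposition 1** Part (i) follows from $K\nu_K\le\operatorname{tr}\Gamma\le M^2$.

For (ii), let $L=\lceil n^{1/(2q+2)}\rceil$, and take $L_2$-normalized copies of a smooth bump on $2L$ equal cells. Since $\operatorname{tr}\Gamma\le M^2$, we can select $L$ of them, $\chi_1,\dots,\chi_L$, with $\langle\Gamma\chi_k,\chi_k\rangle\le M^2/L$. For small $c$, the slopes $cL^{-q-1/2}\sum_kx_k\chi_k$, $x\in\{0,1\}^L$, lie in $C^q(M)$. Neighbouring hypotheses have Kullback–Leibler divergence at most $nc^2M^2L^{-2q-2}/2\le1/2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then bounds the minimax Hamming risk below by a constant multiple of $L$. The squared $L_2$ risk is therefore at least of order $L^{-2q}\asymp n^{-q/(q+1)}$.

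For (iii), choose $b^*\in\mathcal S_K$ with $\|b^*-a_0\|_\infty\lesssim K^{-q}$ (de Boor 2001, Chapter XII). Let $A$ be the restriction of $Q_n\mathbf X$ to $\mathcal S_K$, and let $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. Then $b=\widehat a_0-b^*$ satisfies

$$(A^*A+\lambda)b=A^*\{\mathbf X(a_0-b^*)+Q_nh+\boldsymbol\varepsilon\}-\lambda b^*.$$

The operator $(A^*A+\lambda)^{-1/2}A^*$ has norm at most one and rank at most $K$. By (7), on $\mathcal E$,

$$nE\{\langle\Gamma b,b\rangle\mid\mathcal D\}\lesssim E\{\|(A^*A+\lambda)^{1/2}b\|_2^2\mid\mathcal D\}\lesssim nK^{-2q}+n^{1-2s}+K+\lambda.$$

Since $n^{-2s}\le K^{-2q}+n^{-1}$ and $\nu_K\|b\|_2^2\le\langle\Gamma b,b\rangle$, adding the approximation error $b^*-a_0$ completes the proof. □

## References

Alpert BK (1993) A class of bases in $L^2$ for the sparse representation of integral operators. SIAM J Math Anal 24:246–262

Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170

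Belloni A, Chernozhukov V, Chetverikov D, Kato K (2015) Some new asymptotic theory for least squares series: pointwise and uniform results. J Econom 186:345–366

Cardot H, Ferraty F, Sarda P (2003) Spline estimators for the functional linear model. Stat Sin 13:571–591

Catoni O (2012) Challenging the empirical mean and empirical variance: a deviation study. Ann Inst Henri Poincaré Probab Stat 48:1148–1185

Chen X, Christensen TM (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. J Econom 188:447–465

de Boor C (2001) A practical guide to splines. Springer, New York

Feng S, Xue L (2016) Partially functional linear varying coefficient model. Statistics 50:717–732

Gao Z, Han Y (2020) Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471

Guo K, Fan J, Zhu L (2021) Optimal prediction for kernel-based semi-functional linear regression. arXiv:2110.15536

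Hall P, Horowitz JL (2007) Methodology and convergence rates for functional linear regression. Ann Stat 35:70–91

Hirshberg DA, Wager S (2021) Augmented minimax linear estimation. Ann Stat 49:3206–3227

Hou Y, Li Z (2026) Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623

Kennedy EH, Balakrishnan S, Robins JM, Wasserman L (2024) Minimax rates for heterogeneous causal effect estimation. Ann Stat 52:793–816

Lepski OV (1990) On a problem of adaptive estimation in Gaussian white noise. Theory Probab Appl 35:454–466

Peng QY, Zhou JJ, Tang NS (2016) Varying coefficient partially functional linear regression models. Stat Pap 57:827–841

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. Electron J Stat 3:1305–1321

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. Ann Stat 10:1040–1053

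Sun J, Liu W (2022) Robust estimation for varying coefficient partially functional linear regression models based on exponential squared loss function. Open Math. doi:10.1515/math-2022-0501

Tropp JA (2015) An introduction to matrix concentration inequalities. Found Trends Mach Learn 8:1–230

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Wahl M (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088

Yan S, Yao F (2026) Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468

Yatchew A (1997) An elementary estimator of the partial linear model. Econ Lett 57:135–143

Zhou J, Chen M (2012) Spline estimators for semi-functional linear model. Stat Probab Lett 82:505–513
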